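# One-Sided Noise in the Fixed-Threshold Sparse Vector Technique: Exponential Noise Does Not Compose, and How to Repair It

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. showed that the sparse vector technique (SVT) satisfies pure differential privacy with exponential query noise, and also evaluated it under Rényi composition. We ask which query noises make the cost of $c$ positive answers grow as $\sqrt c$ when the threshold noise is drawn only once and the number of adaptive queries is unrestricted.

Exponential noise does not. For every fixed $\delta<1$, its cost per positive answer tends to the full pure-DP cost, and calibrating it at the $\sqrt c$ rate permits reconstruction. For every continuous noise with nondecreasing hazard rate, we give one formula that determines the attainable $(\varepsilon,\delta)$ guarantee up to a universal constant, provided that $\varepsilon\le1$ and that $c$ and $\ln(\varepsilon/\delta)$ exceed a constant. For continuous one-sided noise with distribution function $F$, we find the exact asymptotic cost per positive answer, and show that concentrated privacy is governed by the Lipschitz constant of $\operatorname{artanh}\sqrt F$.

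This leads to the noise $F(x)=\tanh^2(\lambda x/2)$. It keeps the pure guarantee of exponential noise and satisfies the standard concentrated composition bound. Among continuous one-sided noises that satisfy this bound for all cutoffs and sensitivities, it has the least variance.

## 1 Introduction

SVT [1, 2] compares a stream of queries with a noisy threshold and halts after $c$ positive answers. Liu, Wang, Liu, Li and Chen [3] proved that it is purely private whenever the logarithm of the survival function of the query noise is Lipschitz. This condition admits exponential noise, whose variance is half that of Laplace noise.

For large $c$, one would rather pay $\sqrt c$ than $c$. With Laplace noise this is possible without refreshing the threshold [4, 5]. Liu et al. expect such results to carry over, and one of their appendices calibrates exponential noise by Rényi composition with resampling turned off. Whether this is valid, and for which of the noises that their condition admits, appears not to have been examined.

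The obstacle is the negative answer. With one-sided noise, a single $\bot$ proves that the query lies below the noisy threshold. An analyst can use such answers to find the edge of the noise distribution. With exponential noise, $m$ positive answers locate that edge to precision of order $1/m$, where averaging would give only $1/\sqrt m$.

Our contributions are as follows.

1. We show that exponential noise with a fixed threshold gains essentially nothing from approximate privacy when $\delta$ is small or the total budget is large. We also give a reconstruction attack (Theorems 1 and 2).
2. We characterize the approximate privacy of SVT, up to a constant, for all continuous noises with nondecreasing hazard rate, in the parameter range given in the abstract (Theorem 3). Every growth rate between $\sqrt c$ and $c$ of the form $c^{1/t}$ occurs.
3. We give a sufficient condition for concentrated privacy. For one-sided noise it is also necessary, with the exact constant (Theorem 4).
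4. We derive the minimum-variance one-sided noise for the standard composition bound (Theorem 5). We also show that one silent retry of each negative answer restores the $\sqrt c$ rate (Proposition 1).

The pure-DP guarantee of [3] is unaffected.

## 2 Preliminaries

### 2.1 Differential Privacy

A mechanism is $(\varepsilon,\delta)$-DP if $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$, where $P,P'$ are its output laws on any two neighboring datasets. It is $\xi$-zCDP if
$$\theta D_{1+\theta}(P\|P'):=\ln \mathbb E_P[(P/P')^\theta]\le\theta(1+\theta)\xi\qquad\text{for all }\theta>0.$$

We use two results of Bun and Steinke [6].

- If two laws have likelihood ratio within $e^{\pm\varepsilon}$, then $D_{1+\theta}\le(1+\theta)\varepsilon^2/2$.
- A $\xi$-zCDP mechanism is $(\xi+2\sqrt{\xi\ln(1/\delta)},\delta)$-DP.

Thus $c$ mechanisms that are each $\varepsilon_0$-DP compose to $c\varepsilon_0^2/2$-zCDP. We call this the *standard composition bound*.

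### 2.2 Sparse Vector Technique

**Algorithm 1 (fixed-threshold SVT).**

1. Draw the threshold noise $\rho$ once.
2. Receive a query $q_i$ of sensitivity at most $\Delta$ and a threshold $T_i$, both chosen adaptively.
3. Draw $v_i\sim F$. Output $\top$ if $q_i(D)+v_i\ge T_i+\rho$, and $\bot$ otherwise.
4. Halt after $c$ positive answers or $k_{\max}$ queries. Otherwise return to step 2.

The threshold correction of [3] is absorbed into $T_i$. Their appending strategy, which queues negative queries again, is one possible analyst. A privacy guarantee must hold for all analysts and all finite $k_{\max}$.

Throughout, $F$ is continuous and $F<1$ everywhere. We call $F$ *one-sided* if $F(x)=0$ exactly when $x\le0$. Our privacy guarantees assume that $\rho$ has a density $f$ with
$$f(t)\le e^{\varepsilon_1}f(t\pm\Delta)\quad\text{for all }t,\tag{T}$$
as $\mathrm{Lap}(\Delta/\varepsilon_1)$ does. Our attacks work for any threshold noise unless we say otherwise.

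The *position* of a query is $x=T_i+\rho-q_i(D)$. Given $\rho$, the answer is $\bot$ with probability $F(x)$. Define
$$H=-\ln(1-F),\qquad g(x)=H(x+2\Delta)-H(x),\qquad \Phi=2\operatorname{artanh}\sqrt F .$$
A nondecreasing hazard rate means that $H$ is convex. This holds for every log-concave density.

If a query at position $x$ is repeated until it is positive, the number of negatives has the geometric law $G_x(j)=F(x)^j(1-F(x))$.

For a rate $\lambda>0$, put $\varepsilon_0=2\lambda\Delta$ and $\varepsilon_2=c\varepsilon_0$. Under (T), Algorithm 1 is $(\varepsilon_1+\varepsilon_2)$-DP whenever $H$ is $\lambda$-Lipschitz [3].

## 3 Privacy Analysis Beyond Pure DP

We state the results here and prove them in the appendices. The letter $C$ denotes a sufficiently large universal constant.

### 3.1 Exponential Noise

**Theorem 1 (No composition).** Let $F(x)=1-e^{-\lambda x}$ for $x\ge0$, and suppose that Algorithm 1 is $(\varepsilon,\delta)$-DP.

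(a) Let $\rho\sim\mathrm{Lap}(\Delta/\varepsilon_1)$ and
$$p_*=\frac{\varepsilon_1\varepsilon_0}{(2\varepsilon_1+\varepsilon_2)(2\varepsilon_1+\varepsilon_2+\varepsilon_0)}.$$
If $\delta<p_*$, then $\varepsilon\ge\varepsilon_1+\varepsilon_2+\ln(1-\delta/p_*)$. A fixed list of $c+1$ queries witnesses this bound.

(b) For any threshold noise, any $\delta<1$ and any $\varepsilon_0\le1$,
$$\varepsilon\ge\varepsilon_2-17\sqrt{w\varepsilon_2}-w,\qquad w=\ln\frac8{1-\delta}.$$

**Theorem 2 (Reconstruction).** Let the noise be exponential with rate $\lambda$, let $\Delta=1$, and let the dataset be $s\in\{0,1\}^n$ with $n\le\min\{c,(c\lambda)^2\}/C$. For any threshold noise, a computationally unbounded analyst recovers at least $99\%$ of the bits of $s$ with probability at least $0.9$.

**Takeaways.** First, composition would suggest taking $\lambda$ of order $\varepsilon/\sqrt{c\ln(1/\delta)}$. For $\varepsilon\le 1$, this choice exposes datasets of $\Omega(\varepsilon^2c/\ln(1/\delta))$ bits. Second, the appending strategy does not prevent the attack in Theorem 1(a), because the offending run halts before it reaches any appended query.

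### 3.2 General Noise

For $B>0$, define
$$\Lambda(c,B)=\sup_x\ g(x)\,\min\Big\{c,\sqrt{cB/F(x)}\Big\},$$
where the minimum is $c$ if $F(x)=0$.

**Theorem 3 (Approximate privacy).**

(a) Assume (T). If $\Lambda=\Lambda(c,B)\le B$, then Algorithm 1 is $(\varepsilon_1+2\Lambda,\ \Lambda e^{-B}/B)$-DP.

(b) Let $H$ be convex, $c,B\ge C$ and $0<\varepsilon\le1$. If Algorithm 1 is $(\varepsilon,\varepsilon e^{-B})$-DP with some threshold noise, then $\Lambda(c,B)\le C\varepsilon$.

In the setting of (b), take $\varepsilon_1=\varepsilon/2$. Then $\Lambda\le\varepsilon/4$ is sufficient for $(\varepsilon,\varepsilon e^{-B})$-DP, and $\Lambda\le C\varepsilon$ is necessary.

To obtain exact constants, let $\varepsilon^*(c,\delta)$ be the least $\varepsilon$ for which Algorithm 1 is $(\varepsilon,\delta)$-DP, and set
$$\kappa_\Delta=\sup_x \mathrm{KL}(G_x\,\|\,G_{x+2\Delta}).$$

**Theorem 4 (Concentrated privacy and the exact rate).**

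(a) Assume (T). If $\Phi$ is $L$-Lipschitz, then Algorithm 1 is $(\varepsilon_1^2/2+2cL^2\Delta^2)$-zCDP.

(b) Let $F$ be one-sided and fix $\delta\in(0,1)$. For any fixed threshold noise,
$$\liminf_{c\to\infty}\varepsilon^*(c,\delta)/c\ge\kappa_\Delta .$$
If (T) holds and $g$ is bounded, then $\varepsilon^*(c,\delta)/c\to\kappa_\Delta$.

(c) Let $F$ be one-sided. Then $\kappa_\Delta\le2L^2\Delta^2$ for all $\Delta>0$ if and only if $\Phi$ is $L$-Lipschitz.

**Takeaways.** First, the pure guarantee depends on $\sup g$, while the approximate guarantee also depends on where $g$ is large. A position at which $\bot$ is rare is the most costly.

Second, a zCDP bound that is affine in $c$ must have slope at least $\kappa_\Delta$, by (b). Hence, for one-sided noise, the bound in (a) holds for all $c$ and $\Delta$ *only if* $\Phi$ is $L$-Lipschitz.

Third, exponential noise has $\Phi(x)\sim2\sqrt{\lambda x}$ at zero, which is not Lipschitz. It has $\Lambda=c\varepsilon_0$ for every $B$, and $\kappa_\Delta=\varepsilon_0$.

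## 4 Construction

### 4.1 Query Perturbation with Squared-Tanh Noise

Exponential noise makes $H$ linear. Theorem 4 suggests making $\Phi$ linear instead, which gives
$$F(x)=\tanh^2(\lambda x/2),\qquad x\ge0.\tag{1}$$
To sample it, draw $U$ uniformly from $(0,1)$ and return $(2/\lambda)\operatorname{artanh}\sqrt U$.

**Theorem 5 (Privacy, optimality and utility).** Run Algorithm 1 with the noise (1), and assume (T).

(a) It is both $(\varepsilon_1+c\varepsilon_0)$-DP and $\frac12(\varepsilon_1^2+c\varepsilon_0^2)$-zCDP.

(b) The noise has variance $4(2\ln2-1)/\lambda^2$. Every one-sided noise that satisfies the zCDP bound of (a) for all $c$ and $\Delta$, with $\varepsilon_0=2\lambda\Delta$, has at least this variance.

(c) Let $\rho\sim\mathrm{Lap}(\Delta/\varepsilon_1)$, and add the correction $r=\ln(8k/\beta)/(2\lambda)$ to each threshold $T_i$. Put $\alpha=r+(\Delta/\varepsilon_1)\ln(2/\beta)$. With probability at least $1-\beta$, among the first $k$ answers every $\top$ has $q_i(D)\ge T_i-\alpha$ and every $\bot$ has $q_i(D)\le T_i+\alpha$.

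The same union bound for exponential noise gives an $\alpha$ that is smaller by only $(\ln2)/\lambda$.

### 4.2 Silent Retries

A change to the appending strategy gives a second repair. After a negative comparison, repeat it at once with fresh exponential noise, and report $\bot$ only if all $t$ attempts are negative. The effective noise is
$$F_t(x)=(1-e^{-\lambda x})^t,\qquad x\ge0,$$
which is a distribution function for every real $t\ge1$.

**Proposition 1.** For $t\ge1$, the function $H$ of $F_t$ is convex and $\lambda$-Lipschitz.

(a) For $1\le t\le2$ and $B\le c$, we have $\Lambda(c,B)\ge\varepsilon_0c^{1/t}B^{1-1/t}$. If also $\varepsilon_0\le(B/c)^{1/t}$, then $\Lambda(c,B)$ is at most four times this quantity.

(b) Under (T), $F_2$ gives $(\varepsilon_1^2/2+2c\varepsilon_0^2)$-zCDP.

Let $1\le t\le2$, $c\ge B\ge C$ and $\varepsilon\le1$. By Theorem 3, the smallest noise scale at which $(\varepsilon,\varepsilon e^{-B})$-DP is attainable is
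$$1/\lambda=\Theta\big(\Delta\,c^{1/t}B^{1-1/t}/\varepsilon\big).$$
All these noises share one pure guarantee, yet they run from basic composition at $t=1$ to advanced composition at $t=2$.

## 5 Evaluation

The comparisons in this section are computed from the theorems. Every noise in the table has pure cost at most $\varepsilon_0$ per positive answer.

| Noise | $\lambda^2\cdot$ variance | $\mathrm{Lip}(\Phi)/\lambda$ | zCDP bound per positive |
|---|---|---|---|
| Exponential | $1$ | $\infty$ | at least $\varepsilon_0$ as $c\to\infty$ |
| Exponential, one silent retry | $1.25$ | $2$ | $2\varepsilon_0^2$ |
| Squared tanh | $1.545$ | $1$ | $\varepsilon_0^2/2$ |
| Gumbel | $1.645$ | $1$ | $\varepsilon_0^2/2$ |
| Laplace | $2$ | $\sqrt2$ | $\varepsilon_0^2$ |

The last two rows are upper bounds. We do not claim that they are sharp, or that (1) is optimal among two-sided noises.

With Laplace threshold noise, take $c=2500$, $\varepsilon_0=0.004$, $\varepsilon_1=0.1$ and $\delta=10^{-6}$. Composition suggests $\varepsilon\le1.21$, and Theorem 5 proves this for noise (1). Exponential noise has $\varepsilon\ge9.79$ by Theorem 1(a).

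The Rényi experiments of [3] use $c=50$. At that cutoff, for $\delta\le2\cdot10^{-6}$ and any ratio $\varepsilon_2/\varepsilon_1\in[1,100]$, exponential noise has $\varepsilon\ge\varepsilon_1+\varepsilon_2-0.011$. This concerns the worst-case guarantee and says nothing about leakage on their particular datasets.

## 6 Related Work

Lyu, Su and Li [7] analyzed the fixed-threshold algorithm under pure DP and proposed traversing the negative queries again. Exponential noise in SVT was studied by Ding et al. [8], Durfee [9] and Liu et al. [3]. Durfee's zCDP bound concerns a single positive answer. Composing it requires fresh threshold noise after every positive, so our attacks do not apply to that variant.

Zhu and Wang [10] gave Rényi analyses of SVT, including a variant that resamples the threshold in stages. The closest positive results are those of Cohen et al. [4], who keep one hidden parameter throughout, and Cohen and Lyu [5], who need none. Both obtain $\sqrt c$ rates, and both require each test to be private for both of its outcomes. One-sided noise violates that requirement. Theorems 3 and 4 do not need it, and they come with converses.

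Several of our tools are classical. Shifting the threshold by $\Delta$ is the usual SVT coupling [2, 7]. The function $\Phi$ is the variance-stabilizing transform of the geometric family. Fast estimation at the edge of a density is a known feature of non-regular statistics [11]. The decoding step of Theorem 2 follows Dinur and Nissim [12] and Dwork, McSherry and Talwar [13].

## 7 Conclusion

With a fixed noisy threshold, noises that have the same pure guarantee can have very different approximate guarantees. For one-sided noise, the Lipschitz condition on $\ln(1-F)$ in [3] has a concentrated counterpart, the Lipschitz condition on $\operatorname{artanh}\sqrt F$. Exponential noise fails it, while squared-tanh noise meets it with equality.

## Appendix A: Two Lemmas for the Upper Bounds

**Lemma 1.** Let $x\le x'$, $d=\Phi(x')-\Phi(x)$ and $K=\mathrm{KL}(G_x\|G_{x'})$. Then $K$ is nondecreasing in $x'$, $K\le d^2/2$, and
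$$\theta D_{1+\theta}(G_x\|G_{x'})\le\min\big\{\theta(H(x')-H(x)),\ \theta K+\theta^2d^2/2\big\}.$$

*Proof.* The likelihood ratio is largest at $j=0$, where it equals $e^{H(x')-H(x)}$. This gives the first term of the minimum.

For the remaining claims assume $F(x)>0$; the case $F(x)=0$ follows by continuity. Put $t=\ln F(x)$, $t'=\ln F(x')$ and $A(t)=-\ln(1-e^t)$, so that $G_x(j)=e^{tj-A(t)}$. The function
$$\sigma(t)=\sqrt{A''(t)}=\frac{e^{t/2}}{1-e^t}$$
is increasing, and $d=\int_t^{t'}\sigma$. Taylor's formula gives
$$K=\int_t^{t'}(t'-z)\sigma(z)^2\,dz\le\int_t^{t'}\sigma(z)\int_z^{t'}\sigma(y)\,dy\,dz=d^2/2.\tag{2}$$
The first integral is nondecreasing in $t'$. Finally, with $s=t'-t$,
$$\theta D_{1+\theta}=\theta K+\big[A(t-\theta s)-A(t)+\theta sA'(t)\big].$$
The bracket is at most $\theta^2s^2\sigma(t)^2/2\le\theta^2d^2/2$. ∎

**Lemma 2.** Let
$$\psi(\theta)=\sup_{x\le x'\le x+2\Delta}\theta D_{1+\theta}(G_x\|G_{x'}).$$
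For neighbors $D,D'$, let $P$ be the transcript law on $D$ given $\rho=t$, and let $P'$ be the law on $D'$ given $\rho=t+\Delta$. Then $\mathbb E_P[(P/P')^\theta]\le e^{c\psi(\theta)}$.

Consequently, under (T) and for every $\varepsilon\ge0$, Algorithm 1 is $(\varepsilon_1+\varepsilon,\ e^{c\psi(\theta)-\theta\varepsilon}/\theta)$-DP.

*Proof.* Fix the analyst's coins. After any common history, the two positions satisfy $x\le x'\le x+2\Delta$. Write $F=F(x)$, $F'=F(x')$, $p=1-F$ and $p'=1-F'$. Summing a geometric series gives
$$e^{\theta D_{1+\theta}(G_x\|G_{x'})}=\frac{p^{1+\theta}p'^{-\theta}}{1-F^{1+\theta}F'^{-\theta}},$$
where $F^{1+\theta}F'^{-\theta}$ is zero if $F=0$. Therefore
$$e^{-\psi}p^{1+\theta}p'^{-\theta}+F^{1+\theta}F'^{-\theta}\le1.$$
So the $\theta$th power of the running likelihood ratio, multiplied by $e^{-\psi}$ for each positive answer, is a $P$-supermartingale. There are at most $c$ positives, which proves the first claim.

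Let $Z=\ln(P/P')$. For any event $E$,
$$P(E)-e^\varepsilon P'(E)\le\mathbb E_P(Z-\varepsilon)_+\le e^{c\psi-\theta\varepsilon}/\theta.$$
Now integrate over $t$, using $f(t)\le e^{\varepsilon_1}f(t+\Delta)$. ∎

## Appendix B: Locating a Position

Our attacks use an almost surely finite number of queries. Privacy inequalities extend to them by letting $k_{\max}\to\infty$.

Let $D_n$ be a dataset with $n$ marked records, so that $D_n$ and $D_{n+1}$ are neighbors. Let $q$ be $\Delta$ times the number of marked records. Both $q$ and $-q$ have sensitivity $\Delta$.

**Lemma 3.** Let $\ell>0$, $0<\eta\le1$, $w\ge1$ and $u\ge F(x_*)$. Suppose that $H(x_*+y)\ge\eta y/\ell$ for all $y\ge\ell$. For any query whose value lies in a known bounded interval, there is a search with the following properties.

- It asks only that query, and gives up if it receives more than $34w/\eta$ positives.
- Any threshold $b$ that it returns has received the answer $\bot$.
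- With probability at least $1-4e^{-w}-10wu/\eta$, it returns a threshold whose position lies in $(x_*,x_*+2\ell]$.

*Proof.* Start with $b$ so large that, with probability at least $1-e^{-w}$, its position exceeds $x_*$ and one query at $b$ is negative. Give up if that query is positive.

Let $J$ be the least $j\ge0$ with $2^j\eta\ge j+w$, and put
$$\ell_j=2^j\ell,\qquad n_j=\Big\lceil\frac{j+w}{2^j\eta}\Big\rceil.$$
Then $n_J=1$ and $\sum_{j<J}n_j\le(2/\eta)\sum_{j\ge0}(j+w)2^{-j}\le8w/\eta$.

Run phases $j=J,J-1,\dots,0$. An *attempt* in phase $j$ asks the query at threshold $b-\ell_j$ up to $n_j$ times. At the first $\bot$, replace $b$ by $b-\ell_j$ and begin a new attempt. If all $n_j$ answers are positive, end the phase. After phase $0$, return $b$.

We analyze the search without its cap on positives. The *offset* of a threshold is its position minus $x_*$. There are two bad events.

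The first is that an attempt at offset at most $0$ receives a $\bot$. In phase $j$, the first such attempt receives one with probability at most $n_ju$, and otherwise it ends the phase. The total probability is at most $u\sum_jn_j\le10wu/\eta$.

The second is that some phase $j$ ends with an attempt at offset greater than $\ell_j$. The possible offsets in the phase are spaced $\ell_j$ apart. An attempt at offset greater than $i\ell_j$, for $i\ge1$, ends the phase with probability at most $e^{-in_j2^j\eta}\le e^{-i(j+w)}$. The sum over $i\ge1$ and $j\ge0$ is less than $3e^{-w}$.

If the start succeeds and neither event occurs, phase $j$ ends with the offset of $b$ in $(0,2\ell_j]$. Each phase $j<J$ therefore starts at offset at most $4\ell_j$ and makes at most four attempts. Phase $J$ uses one positive. The total number of positives is at most $1+32w/\eta$, so the cap is not exceeded. ∎

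## Appendix C: Proof of Theorem 1

**(a)** Ask $q$ once and then $-q$ a total of $c$ times, all at threshold $0$. Consider the transcript $(\bot,\top,\dots,\top)$, and put $a=\varepsilon_1/\Delta$. On $D_0$ its probability is
$$\int_0^\infty\frac a2e^{-at}(1-e^{-\lambda t})e^{-c\lambda t}\,dt=p_*.$$
On $D_1$, the first answer forces $\rho>\Delta$. Substituting $\rho=t+\Delta$ gives the same integral multiplied by $e^{-a\Delta-2c\lambda\Delta}$. Thus $p_*\le e^{\varepsilon-\varepsilon_1-\varepsilon_2}p_*+\delta$, which is the claim.

**(b)** We may assume $\varepsilon_2>289w$, since otherwise the bound is negative. Put $\eta=\sqrt{17w\varepsilon_0/c}$, $\ell=\eta/\lambda$ and $N=34w/\eta$. Then $\eta<\varepsilon_0/4$ and $N<c/2$.

Apply Lemma 3 to $q$ with $x_*=0$ and $u=0$. If it returns $b$, ask $-q$ at threshold $b-2\ell$ exactly $c-\lfloor N\rfloor$ times. Let $E$ be the event that the search returns and all these answers are positive.

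On $D_0$, a successful search puts the new position at or below $0$. Hence $P_0(E)\ge1-4e^{-w}=\delta+4e^{-w}$.

On $D_1$, the $\bot$ at $b$ implies $b+\rho>\Delta$ almost surely. The new position therefore exceeds $2\Delta-2\ell$, and $P_1(E)\le e^{-(\varepsilon_0-2\eta)(c-N)}$. Privacy now gives
$$\varepsilon\ge\varepsilon_2-2\eta c-\varepsilon_0N-w=\varepsilon_2-4\sqrt{17w\varepsilon_2}-w.$$
Since $4\sqrt{17}<17$, the claim follows. ∎

## Appendix D: Proof of Theorem 2

Draw $M=512n$ independent uniform vectors $a_j\in\{\pm1\}^n$. Put $\ell=\min\{\sqrt n/100,1/\lambda\}$ and $\eta=\lambda\ell$.

For each $j$, apply Lemma 3 with $x_*=u=0$ and $w=8$, once to the query $\langle a_j,s\rangle$ and once to the zero query. Let $y_j$ be the difference of the two returned thresholds, or $0$ if a search gives up. The searches use $O(n+\sqrt n/\lambda)$ positives, which is fewer than $c$ when $C$ is large.

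The noise $\rho$ cancels in $y_j$, so $|y_j-\langle a_j,s\rangle|\le2\ell$ except with probability $8e^{-8}$. By Markov's inequality, fewer than $M/16$ estimates fail, except with probability $0.05$. Output any $s'$ that is within $2\ell$ of all but fewer than $M/16$ estimates. On this event $s$ qualifies, and fewer than $M/8$ indices satisfy $|\langle a_j,s-s'\rangle|>4\ell$.

Now fix any $s'$ at Hamming distance $d>n/100$ from $s$. The variable $\langle a_j,s-s'\rangle$ has second moment $d$ and fourth moment at most $3d^2$. By the Paley–Zygmund inequality, its absolute value exceeds $\sqrt d/2>4\ell$ with probability at least $3/16$. By Hoeffding's inequality, fewer than $M/8$ indices do so with probability at most $e^{-M/128}=e^{-4n}$. A union bound over $s'$ costs $2^ne^{-4n}<0.04$. ∎

## Appendix E: Proof of Theorem 3

**(a)** Take $\theta=B/\Lambda\ge1$ and $x\le x'\le x+2\Delta$.

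If $F(x)\le B/c$, then $g(x)\le\Lambda/c$, and Lemma 1 gives $\theta D_{1+\theta}\le B/c$.

Otherwise, since $d\Phi=dH/\sqrt F$, we have $d\le g(x)/\sqrt{F(x)}\le\Lambda/\sqrt{cB}$. Lemma 1 then gives $\theta D_{1+\theta}\le\theta^2d^2\le B/c$.

Thus $c\psi(\theta)\le B$. Apply Lemma 2 with $\varepsilon=2\Lambda$.

**(b)** Put $a=10^{-8}$ and $C=4/a$, and rescale so that $2\Delta=1$. We may assume $B\le c$, because lowering a larger $B$ to $c$ leaves $\Lambda$ unchanged and weakens the hypothesis.

Fix $x_*$ with $g(x_*)>0$, and define
$$u=\max\{F(x_*),B/c\},\qquad \Lambda_*=g(x_*)\sqrt{cB/u},\qquad \Gamma_0=\sqrt{uB/c},$$
$$n=\lceil B/\Lambda_*\rceil,\qquad \eta=\min\{1,400u\},\qquad \ell=n\eta/\Gamma_0.$$
Then $\Gamma_0\le u\le\eta$, $\ell\ge1$ and $g(x_*)\ge\Gamma_0/n=\eta/\ell$. It suffices to prove $\Lambda_*\le C\varepsilon$. We do this by distinguishing $D_n$ from $D_0$.

*Step 1: choose a threshold.* Suppose first that $\eta<1$. By convexity, $H(x_*+y)\ge\eta y/\ell$ for $y\ge1$, so Lemma 3 applies to $q$ with $w=4$. It uses at most $c/2$ positives. On $D_n$, with probability at least $0.8$, it returns a threshold $b$ at which $q$ has position $X\in(x_*,x_*+2\ell]$.

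If $\eta=1$, skip the search and choose $b$ so large that $X>x_*$ with probability at least $0.8$ on $D_n$.

On $D_n$, the position of $-q$ at $b$ is $X+n$. Put $\Gamma=H(X+n)-H(X)$. When Step 1 succeeds, we claim that
$$\Gamma\ge\Gamma_0,\qquad F(X+n)\le4\eta\,\Gamma/\Gamma_0.\tag{3}$$
The first inequality holds because $g$ is nondecreasing. The second is then trivial if $\eta=1$. If $\eta<1$, convexity gives
$$H(X)-H(x_*)\le2\ell\,\Gamma/n=2\eta\,\Gamma/\Gamma_0.$$
Increments of $F$ are bounded by those of $H$, so $F(X+n)\le\eta+2\eta\Gamma/\Gamma_0+\Gamma$. This proves (3).

*Step 2: a sign test.* Run $m=\lfloor c/4\rfloor$ rounds. In each round, ask $q$ at $b$ until it is positive, and then do the same with $-q$. Let $Y_i\in\{-1,0,1\}$ be the sign of the second count of negatives minus the first. Put $S=\sum_iY_i$, $Z=\sum_iY_i^2$ and $R=B/409600$. Let $E$ be the event that Step 1 returns a threshold, $S>0$ and $S\ge\sqrt{RZ}/8$.

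On $D_0$ the two queries coincide. Given $\rho$ and $b$, the signs are independent and symmetric. Conditioning also on which signs are nonzero, Hoeffding's inequality gives
$$P_0(E)\le e^{-R/128}\le e^{-aB}.$$

On $D_n$, condition on $\rho$ and on a successful Step 1. Write $F=F(X)$, $F'=F(X+n)$, $p=1-F$ and $p'=1-F'=pe^{-\Gamma}$. Since $p\le1-FF'\le2p$,
$$\mu:=\mathbb EY_i=\frac{p-p'}{1-FF'}\ge\frac{\min\{\Gamma,1\}}4,\qquad \nu:=\mathbb EY_i^2=\frac{pF'+p'F}{1-FF'}\le\min\{1,2F'\}.$$
If $\Gamma\le1$, then (3) gives $\mu^2/\nu\ge\Gamma_0^2/(128\eta)$. If $\Gamma>1$, the same bound follows from $\mu^2/\nu\ge1/16$. As $m\ge c/8$ and $\eta\le400u$, we obtain $m\mu^2/\nu\ge R$.

By the inequalities of Chebyshev and Markov, both $S\ge m\mu/2$ and $Z\le16m\nu$ hold with probability at least $1-4/R-1/16$. Together they imply $E$. Hence $P_n(E)\ge1/2$.

*Step 3: group privacy.* Applying the privacy inequality $n$ times, with $\delta=\varepsilon e^{-B}$, gives
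$$\tfrac12\le e^{n\varepsilon}\big(P_0(E)+\delta/\varepsilon\big)\le2e^{n\varepsilon-aB}.$$
Since $aB\ge4$, we get $n\varepsilon\ge aB/2\ge2$. Thus $n\ge2$, which implies $n\le2B/\Lambda_*$. Therefore $\Lambda_*\le4\varepsilon/a$. ∎

## Appendix F: Proof of Theorem 4

**(a)** Lemma 1 gives $\psi(\theta)\le\theta(1+\theta)\,2L^2\Delta^2$. Compare the pair ($\rho$, transcript) on $D$ with the pair ($\rho-\Delta$, transcript) on $D'$. By (T) and [6], the first coordinates contribute at most $\theta(1+\theta)\varepsilon_1^2/2$ to $\theta D_{1+\theta}$. By Lemma 2, the transcripts contribute at most $c\psi(\theta)$. Discarding the first coordinate cannot increase the divergence.

**(b)** For the upper bound, note that $\Phi=H+2\ln(1+\sqrt F)$. Lemma 1 therefore gives
$$\psi(\theta)\le\theta\kappa_\Delta+\theta^2(\sup g+2\ln2)^2/2.$$
Lemma 2 with $\theta=c^{-1/2}$ yields $\varepsilon^*(c,\delta)\le c\kappa_\Delta+O(\sqrt c\ln c)$.

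For the lower bound, it suffices to consider $x>0$ with $F(x)<F(x+2\Delta)$. Indeed, for $x\le0$ the divergence equals $H(x+2\Delta)\le H(2\Delta)$, and $H(2\Delta)$ is its limit as $x\downarrow0$. Fix $0<\beta<1-\delta$ and a small $\zeta>0$.

Choose a finite grid of thresholds with spacing $\zeta$. Make it wide enough that on $D_0$, with probability at least $1-\beta/2$, some grid point gives $q$ a position in $(\zeta,2\zeta]$. Ask $q$ at each grid point $n$ times, where $(1-F(\zeta))^n\le\beta/2$. The total number $N$ of these queries does not depend on $c$.

Let $b$ be the smallest threshold that received a $\bot$, and give up if there is none. Then ask $-q$ at threshold $b+x$ until $m=c-N$ further positives have occurred.

On $D_0$, with probability at least $1-\beta$, the threshold $b$ exists and the new position is at most $x+2\zeta$. On $D_1$, whenever $b$ exists we have $b+\rho>\Delta$, so the new position exceeds $x+2\Delta$.

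Let $\bar\mu$ be the mean of $G_{x+2\zeta}$ plus $\zeta$, and let $\bar G$ be the geometric law with mean $\bar\mu$. For small $\zeta$, this mean is below the mean of $G_{x+2\Delta}$. Let $E$ be the event that $b$ exists and the last stage has at most $m\bar\mu$ negatives. The law of large numbers and the Chernoff bound give
$$P_0(E)\ge1-\beta-o(1),\qquad P_1(E)\le e^{-m\,\mathrm{KL}(\bar G\|G_{x+2\Delta})}.$$
Thus $\liminf_c\varepsilon^*(c,\delta)/c\ge\mathrm{KL}(\bar G\|G_{x+2\Delta})$. Let $\zeta\to0$ and take the supremum over $x$.

**(c)** If $\Phi$ is $L$-Lipschitz, Lemma 1 gives $\kappa_\Delta\le2L^2\Delta^2$.

Conversely, fix $x>0$ and put $x'=x+2\Delta$. The first integral in (2) gives
$$K\ge\frac{(t'-t)^2\sigma(t)^2}2\ge\frac{\sigma(t)^2}{\sigma(t')^2}\cdot\frac{d^2}2.$$
Hence $d/(2\Delta)\le L\sigma(t')/\sigma(t)$, which tends to $L$ as $\Delta\to0$. So the upper right Dini derivative of $\Phi$ is at most $L$ on $(0,\infty)$. Since $\Phi$ is continuous, nondecreasing and zero on $(-\infty,0]$, it is $L$-Lipschitz. ∎

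## Appendix G: Proofs of Theorem 5 and Proposition 1

*Proof of Theorem 5.* (a) For $x>0$ we have $H'(x)=\lambda\tanh(\lambda x/2)\le\lambda$ and $\Phi(x)=\lambda x$. Apply the pure guarantee of [3] and Theorem 4(a).

(b) The variable $W=\lambda v/2$ has survival function $\operatorname{sech}^2y$. Thus $\mathbb EW=1$ and $\mathbb EW^2=2\int_0^\infty y\operatorname{sech}^2y\,dy=2\ln2$, which gives the variance.

Let $\tilde v\sim\tilde F$ be another one-sided noise that satisfies the zCDP bound. By Theorem 4(b) and (c), its function $\tilde\Phi$ is $\lambda$-Lipschitz. Since $\tilde F(\tilde v)$ is uniform, $\tilde\Phi(\tilde v)/\lambda$ has the law (1). A $1$-Lipschitz map cannot increase variance, because the variance is half the mean squared difference of two independent copies.

(c) We have $\Pr[v>2r]\le4e^{-2\lambda r}=\beta/(2k)$. So with probability at least $1-\beta$, all $k$ query noises satisfy $|v_i-r|\le r$, and $|\rho|\le(\Delta/\varepsilon_1)\ln(2/\beta)$. The claim follows from the comparison rule. ∎

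*Proof of Proposition 1.* The density of $F_t$ is log-concave, so $H$ is convex. Put $z=(1-e^{-\lambda x})_+$. For $x>0$,
$$H'(x)=t\lambda z^{t-1}\frac{1-z}{1-z^t}.$$
Since $\max\{1,tz^{t-1}\}\le(1-z^t)/(1-z)\le t$, we obtain
$$\lambda z^{t-1}\le H'(x)\le\lambda\min\{1,tz^{t-1}\}.$$
In particular, $H$ is $\lambda$-Lipschitz.

(a) Put $z_0=(B/c)^{1/t}$. Letting $z\uparrow z_0$ gives
$$\Lambda\ge c\varepsilon_0z_0^{t-1}=\varepsilon_0B/z_0=\varepsilon_0c^{1/t}B^{1-1/t}.$$
For the upper bound, assume $\varepsilon_0\le z_0$ and let $V=\max\{z,z_0\}$. Then $g(x)\le2\varepsilon_0(z+\varepsilon_0)^{t-1}\le4\varepsilon_0V^{t-1}$. The minimum in the definition of $\Lambda$ equals $\sqrt{cB}\,V^{-t/2}$. As $t\le2$, the product is at most $4\varepsilon_0\sqrt{cB}\,z_0^{t/2-1}=4\varepsilon_0B/z_0$.

(b) For $t=2$ and $x\ge0$, we have $\Phi(x)=\ln(2e^{\lambda x}-1)$, whose slope is at most $2\lambda$. Apply Theorem 4(a). ∎
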